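# Truncated $L_2$ Fitting With Semialgebraic Residuals and No Least-Squares Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of fitting a model with a fixed number $d$ of parameters to $n$ measurements under the truncated $L_2$-norm. Ask, Enqvist and Kahl reduced this task to $O(n^d)$ least-squares problems. That gives time $O(n^{d+1})$ if each of them can be solved globally in linear time, which is a serious restriction for geometric errors. We remove the restriction and lower the exponent. For arbitrary semialgebraic residuals of bounded description complexity with $\tau$-bit coefficients, we find a model with loss within $2^{-b}$ of the global infimum in deterministic time $n^d\,\mathrm{poly}(b,\tau,\log n)$. No smoothness, boundedness or general position is assumed.

The method also handles $k$ simultaneous models, with exponent $kd$, and the smooth loss of Blake and Zisserman. When the squared residuals are integer polynomials, the domain is closed and the minimum is attained, we find an exact optimum in time $(n+L^d)\,\mathrm{poly}(\tau,\log n)$. Here $L\le n$ is the optimal loss in units of the cost of one outlier.

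## 1. Introduction

Fitting under the truncated $L_2$-norm involves two difficulties: choosing the inliers, and fitting a model to them. Ask, Enqvist and Kahl [2] dealt with the first by showing that $O(n^d)$ inlier sets suffice. They left the second to a least-squares solver, which is called once for each set. For rigid registration such a solver exists in closed form, but for most geometric errors it does not. This paper shows that both difficulties can be handled together at essentially the cost of counting the inlier sets.

Triangulation illustrates the issue. The model is a point in space, so $d=3$. A single generic least-squares instance with $n$ views already has about $\frac92n^3$ complex critical points [14], and the reduction produces $O(n^3)$ instances. Circle fitting looks worse still. Each squared distance contains its own square root, so eliminating radicals can give equations of degree exponential in $n$. We solve the complete robust version of both problems to $b$ bits in time $n^3\,\mathrm{poly}(b,\tau,\log n)$.

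**Related work.** The closest work is [2] and its journal version [8]. For linear regression, Lauer [12] obtains $O(n^{d+1})$ time, and Meng, Gómez and Mazumder [15] obtain a branch-and-bound tree with $O(n^{d+1})$ nodes for a ridge-regularized version. Liu and Jiang [13] minimize sums of truncated positive definite quadratics in the plane in $O(n^2\log n)$ time. They walk along the truncation boundaries while updating a running sum, and they outline an extension to higher dimensions. We use this idea too. By itself it requires sums of squared residuals to have short descriptions, which fails in both examples above.

Semidefinite relaxations [10, 19] certify optimality when they are tight, and spatial branch-and-bound [11] also applies to truncated losses. Neither approach gives a worst-case bound of the kind sought here. For rational residuals, general real algebraic methods [4] give polynomial time with a larger exponent. Vigneron [17] gives approximation schemes for sums of nonnegative algebraic functions. Their running time is polynomial in the inverse accuracy, and thus exponential in $b$.

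Approximations of semialgebraic objects with polylogarithmic complexity appear in work of Yomdin [20] and of Binyamini and Novikov [5]. These describe an object in charts adapted to it. We need to add $n$ functions, so we require approximations in common coordinates, and they must be valid upper bounds everywhere.

**Contributions.** Our main result, Theorem 1, minimizes the truncated $L_2$-norm to $b$ bits in time $n^d\,\mathrm{poly}(b,\tau,\log n)$ for all semialgebraic residuals of bounded description complexity. We know of no earlier bound in this generality that is polynomial in both $n$ and $b$. The key step is Lemma 4. It shows that a Lipschitz semialgebraic function is, to $b$ bits, the minimum of polynomially many polynomials of polynomial degree.

The second contribution concerns polynomial squared residuals, which include both single-model applications of [2]. Under Condition 2 below, Theorem 4 gives an exact optimum with $n+L^d$ in place of $n^{d+1}$.

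Our bounds count bit operations, whereas [2] counts arithmetic operations and calls to constant-size solvers. The results are theoretical, and we report no experiments.

## 2. Problem Formulation

**Noise modelling.** Gaussian inliers mixed with uniform outliers lead to the loss of Blake and Zisserman [6],

$$\ell_{BZ}(r)=-\log\big(c+e^{-r^2}\big),\qquad c>0. \tag{1}$$

Its usual substitute, and our main subject, is

$$\ell(r)=\min\{r^2,\epsilon^2\}. \tag{2}$$

**A single model.** We consider the following problem.

**Problem 1.** *Given $D\subseteq\mathbb R^m$ and residuals $r_1,\dots,r_n:D\to\mathbb R$, minimize*

$$F(\theta)=\sum_{i=1}^n\ell(r_i(\theta)) \tag{3}$$

*over $\theta\in D$. We write $F^*$ for the infimum.*

**Example.** A circle with centre $z$ and radius $\rho>0$ has residual $\|x_i-z\|-\rho$ at the data point $x_i$. Here $d=3$, and the squared residual is not a rational function.

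**Multiple models.** Each measurement is charged to the model that fits it best.

**Problem 2.** *For fixed $k$, minimize $\sum_{i=1}^n\min_{j\le k}\ell(r_i(\theta_j))$ over $\theta_1,\dots,\theta_k\in D$.*

**The input.** The main theorem needs only one assumption.

**Condition 1.** *The set $D$ is nonempty and has dimension at most $d$, where $d\ge1$. It and the graphs of the $r_i$ are given by first-order formulas over the reals, each with a bounded number of variables and atoms, of bounded degree. The coefficients are integers and $\epsilon>0$ is rational, all with at most $\tau$ bits.*

For exact solutions we add a second.

**Condition 2.** *The set $D$ is closed and $F$ attains its infimum. Each $r_i^2$ is given on $D$ by an integer polynomial of bounded degree, and $\epsilon^2$ is an integer, all with $O(\tau)$ bits.*

Data in fixed-point format can be scaled to meet the integrality requirement.

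Put $B=\tau+b+\lceil\log_2 n\rceil$, with $b=0$ for exact results. Implied constants, including the exponent in $\mathrm{poly}(B)$, depend only on the fixed bounds in the conditions. We count bit operations on a random access machine. Output points have real algebraic coordinates.

**Definition 1.** *A set is* simple *if it is given by a formula with a bounded number of variables and atoms, of bounded degree, with $O(B)$-bit integer coefficients. A function is simple if its graph is.*

We use the following standard results [4, Chapters 5, 11 and 14].

**Fact 1.** *Fix the number of variables. For a formula with $s$ atoms of degree at most $\Delta$ and coefficients of at most $\beta$ bits, quantifier elimination and cylindrical decomposition take time $\mathrm{poly}(s,\Delta,\beta)$. This includes a description and an algebraic sample point of each cell. The polynomials produced by quantifier elimination have degree $\mathrm{poly}(\Delta)$ and coefficients of $(\beta+\log s)\,\mathrm{poly}(\Delta)$ bits.*

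In particular, in fixed dimension we can compare algebraic numbers, and minimize a polynomial over a compact simple set, in polynomial time. Combining Fact 1 with Cauchy's root bound gives the next fact.

**Fact 2.** *Let a property of $t\in\mathbb R$ be expressed by a formula with a bounded number of variables, bounded degree, $2^{O(B)}$ atoms and $O(B)$-bit coefficients. If it holds for all sufficiently large $t$, then it holds for all $t\ge2^{CB}$, where $C$ depends only on the implied constants.*

**A reformulation.** All our problems will be reduced to the following one.

**Problem 3.** *Let $X$ be a nonempty compact simple set of dimension at most $d$. Let $p_{ij}$, for $i\le n$ and $j\le M$, be integer polynomials, where $M$, the degrees and the bit sizes are $\mathrm{poly}(B)$. Minimize*

$$\Phi(x)=\sum_{i=1}^n\min_{j\le M}p_{ij}(x) \tag{4}$$

*over $x\in X$.*

## 3. Fitting Under Truncated $L_2$-norm

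We first solve Problem 3. The proof combines the relaxation in [2, Lemma 1], the running sums of [13], and the perturbation method for sign conditions in [4, Chapter 13].

**Lemma 1.** *An exact minimizer for Problem 3 can be computed in time $n^d\,\mathrm{poly}(B)$.*

*Proof.* For a *selection* $\sigma\in\{1,\dots,M\}^n$, put $P_\sigma=\sum_ip_{i\sigma(i)}$ and $v_\sigma=\min_XP_\sigma$. Since $\Phi=\min_\sigma P_\sigma$, it suffices to find a selection with the smallest $v_\sigma$ and to minimize its polynomial over $X$. By Fact 1, each $v_\sigma$ is a root of a nonzero integer polynomial of degree and bit size $\mathrm{poly}(B)$. Root separation gives a known $\mu=2^{-\mathrm{poly}(B)}$ such that distinct values $v_\sigma$ differ by more than $\mu$.

*Selections from signs.* Number the differences $p_{ij}-p_{ik}$ with $j<k$ as $u_1,\dots,u_N$, where $N\le nM^2$. Put $h_a=u_a-t_a$, with offsets $0<t_a\le\mu/n$ chosen below.

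A vector $s\in\{0,1\}^N$ determines a selection as follows. For each $i$, start with $j=1$. For $k=2,\dots,M$, replace $j$ by $k$ if the bit belonging to $p_{ij}-p_{ik}$ is $1$.

Let $s(x)$ record which $h_a(x)$ are positive. For each $i$, the polynomial selected by $s(x)$ exceeds $\min_jp_{ij}$ at $x$ by at most $\mu/n$. If $x^*$ minimizes $\Phi$, the selection given by $s(x^*)$ therefore has $v_\sigma\le\min\Phi+\mu$, and so it is optimal. It remains to list a set of vectors containing $s(x^*)$.

*Offsets.* Write $Z_S=\{x\in X:h_a(x)=0\text{ for all }a\in S\}$. We arrange that

$$\dim Z_S\le d-|S|\qquad\text{for }|S|\le d+1, \tag{5}$$

where $\dim\emptyset=-1$. In particular, at most $d$ of the $h_a$ vanish at any point of $X$.

Set $t_a=\sum_{l=0}^d\delta_la^l$, and fix a nonempty $S$ with $|S|\le d+1$. The vectors $(t_a)_{a\in S}$ that violate (5) form a set of dimension less than $|S|$. Otherwise, adding the dimensions of base and fibre would give $\dim X>d$. The linear map $\delta\mapsto(t_a)_{a\in S}$ is onto, by the Vandermonde determinant. Hence the bad vectors $\delta$ form a set with empty interior.

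A semialgebraic set has dimension at least $e$ exactly when some coordinate projection to $\mathbb R^e$ has nonempty interior. The bad set is thus defined by a formula in a bounded number of variables. By Fact 1, it is described by the signs of nonzero integer polynomials whose degrees and bit sizes are at most a known $H=\mathrm{poly}(B)$, independent of $S$. A point at which none of these polynomials vanishes is not bad, since their signs are constant near it.

Take $\delta_l=\xi^{(H+1)^l}$. This substitution maps distinct monomials to distinct powers of $\xi$. If $0<\xi\le2^{-H-2}$, the lowest nonzero term of each polynomial dominates the rest, so none vanishes. A sufficiently small $\xi=2^{-\mathrm{poly}(B)}$ thus gives both (5) and $t_a\le\mu/n$.

*Candidates.* Consider the points $y\in X$ at which every $h_a$ either vanishes or has the same sign as at $x^*$. Choose one whose zero set $S=\{a:h_a(y)=0\}$ is maximal. Let $W$ be the connected component of $Z_S$ containing $y$. The points of $W$ with the same signs as $y$ form an open subset of $W$. This subset is also closed, since an additional zero at a limit point would contradict maximality. So all signs are constant on $W$.

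It is therefore enough to visit

1. a point in every component of $Z_S$, for each $|S|\le d-2$, and
2. every sign vector occurring on $Z_S$, for each $|S|=d-1$.

At each visited point we try all settings of the at most $d$ bits whose polynomials vanish there. One of these trials gives $s(x^*)$.

*Sweep.* In case 1 there are $O(N^{d-2})\,\mathrm{poly}(B)$ points, and we evaluate all $N$ signs directly.

In case 2, $Z_S$ has dimension at most one. A cylindrical decomposition splits it into $\mathrm{poly}(B)$ points and arcs, each arc parametrized by one coordinate. We treat the points directly. For each $a\notin S$, the set $Z_{S\cup\{a\}}$ is finite by (5), and we compute it in time $\mathrm{poly}(B)$. We sort all these points along each arc and put a sample point in every remaining open piece.

At the first point of an arc we compute the signs, the selection and $P_\sigma$ from scratch. From one point to the next, a sign can change only if its polynomial vanishes at one of the two points. Thus $O(1)$ bits change, and $P_\sigma$ is updated in time $\mathrm{poly}(B)$. Minimizing it over $X$ and comparing with the best value so far also takes time $\mathrm{poly}(B)$. Each of the $O(N^{d-1})$ sets $S$ therefore costs $N\,\mathrm{poly}(B)$. □

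Note that each $P_\sigma$ is minimized over all of $X$, with no need to stay in the region where $\sigma$ is the best selection. This is what makes the cost per candidate so small, and it explains why we need approximations that are upper bounds everywhere.

**Theorem 1.** *Assume Condition 1, and let $b\ge1$. A point $\hat\theta\in D$ with*

$$F(\hat\theta)\le F^*+2^{-b}$$

*can be computed deterministically in time $n^d\,\mathrm{poly}(B)$. If $F^*>0$, we can also ensure $F(\hat\theta)\le(1+2^{-b})F^*$. The same statements hold for any sum of $n$ simple functions $f_i:D\to[0,1]$.*

The proof needs three more lemmas. In all of them, $\eta<1$ is a power of two with $\log(1/\eta)=O(B)$. The first removes discontinuities and unboundedness, using compact exhaustions in the manner of Gabrielov and Vorobjov [9].

**Lemma 2.** *Let $f_1,\dots,f_n:D\to[0,1]$ be simple. In time $n\,\mathrm{poly}(B)$ we can construct a nonempty compact simple set $X\subseteq D$ of radius $2^{O(B)}$, and simple functions $g_i:\mathbb R^m\to[0,1]$ with Lipschitz constant $2^{O(B)}$, such that:*

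*(a) For every $\theta\in D$ there is $x\in X$ with $g_i(x)\le f_i(\theta)+\eta$ for all $i$.*

*(b) Given an algebraic point $x\in X$ of description size $\mathrm{poly}(B)$, we can compute in time $n\,\mathrm{poly}(B)$ a point $\theta\in D$ with $f_i(\theta)\le g_i(x)+\eta$ for all $i$.*

*Proof.* A cylindrical decomposition of the graph of $f_i$ splits $D$ into boundedly many simple cells on which $f_i$ is continuous. Let $\mathcal H_i$ be the set of polynomials describing these cells, and put

$$C_i(t)=\{x\in D:\ \|x\|\le t,\ \text{and } h(x)=0\text{ or }|h(x)|\ge1/t\text{ for each }h\in\mathcal H_i\}.$$

This is a finite disjoint union of compact sets, one for each sign vector, and each of them lies in one cell. Hence $C_i(t)$ is compact and $f_i$ is continuous on it. We choose three parameters in turn.

First, take any $\theta\in D$ and round $f_i(\theta)$ up to a multiple $c_i$ of $\eta$. For all large $t$,

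$$\text{some }x\in\textstyle\bigcap_iC_i(t)\text{ satisfies }f_i(x)\le c_i\text{ for all }i, \tag{6}$$

since $x=\theta$ eventually qualifies. After eliminating quantifiers for each $i$ separately, Fact 2 applies. We may thus fix one $t=2^{O(B)}$ for which (6) holds for every $\theta$.

Second, for all small $\rho>0$ the following is true.

> (A) If $y\in C_i(t)$, $\|y'-y\|\le2\rho$, and every $h\in\mathcal H_i$ that vanishes at $y$ also vanishes at $y'$, then $y'\in D$ and $|f_i(y')-f_i(y)|\le\eta$.

Indeed, for small $\rho$ the point $y'$ has the same signs as $y$ and lies in $C_i(2t)$, where $f_i$ is uniformly continuous. By Fact 2 we may fix one $\rho=2^{-O(B)}$ that works for all $i$.

Third, the polynomials in $\bigcup_i\mathcal H_i$ lie in a vector space of bounded dimension $K$. For any choice of at most $K$ of them, the following is true for all large $\lambda$.

> (B) If $\|x\|\le t$ and each chosen polynomial has a zero within $1/\lambda$ of $x$, then they have a common zero within $\rho$ of $x$.

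Otherwise a sequence of counterexamples with $\lambda\to\infty$ would have a subsequence converging to a common zero, a contradiction. By Fact 2 we may fix one $\lambda=2^{O(B)}$, with $\lambda\ge1/\rho$, that works for all choices.

Now put $X=C_1(t)$ and

$$g_i(x)=\min\Big\{1,\ \min_{y\in C_i(t)}\big(f_i(y)+\lambda\|x-y\|\big)\Big\}. \tag{7}$$

These functions are simple and $\lambda$-Lipschitz. Since $g_i\le f_i$ on $C_i(t)$, part (a) follows from (6).

For (b), let $J=\{i:g_i(x)<1\}$. If $J$ is empty, take $\theta=x$. Otherwise, for each $i\in J$ compute a minimizer $y_i$ in (7), and note that $\|y_i-x\|<1/\lambda$. Collect all $h\in\mathcal H_i$ with $i\in J$ and $h(y_i)=0$. From this collection select a basis of its linear span. By (B), the basis has a common zero $\theta$ within $\rho$ of $x$, which we compute by Fact 1. The whole collection vanishes at $\theta$, and $\|\theta-y_i\|\le2\rho$. By (A), $\theta\in D$ and

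$$f_i(\theta)\le f_i(y_i)+\eta\le g_i(x)+\eta\qquad(i\in J).$$

For $i\notin J$ we have $f_i(\theta)\le1=g_i(x)$. □

The next lemma approximates the roots of a polynomial by polynomials in its parameters, even where roots collide. Using derivatives to locate clusters of roots is familiar from numerical root finding [16]. We need Lagrange's inversion theorem [18, §7.32] in the following form. If a polynomial $A$ satisfies $|A(u)|<1$ for $|u|\le1$, then it has exactly one fixed point in the unit disc, namely

$$u_0=\sum_{j\ge1}\tfrac1j\,[u^{j-1}]A(u)^j. \tag{8}$$

Here $[u^{j-1}]$ extracts the coefficient of $u^{j-1}$.

**Lemma 3.** *Let $P(x,z)$ be monic in $z$, of bounded total degree, with rational coefficients of $O(B)$ bits. Let $R=2^{O(B)}$. In time $\mathrm{poly}(B)$ we can list polynomials $q(x)$ of degree $\mathrm{poly}(B)$, with Gaussian rational coefficients, that have the following property. Whenever $\|x\|\le R$ and $y\in\mathbb C$ is a root of $P(x,\cdot)$, some listed $q$ satisfies $|q(x)-y|\le\eta$.*

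*Proof.* We use induction on the degree $\Delta$ in $z$. If $\Delta=1$, the root is itself a polynomial in $x$.

Let $\Delta\ge2$, write $P'=\partial P/\partial z$, and apply the induction hypothesis to $P'/\Delta$ with accuracy $\eta/2$. Put $\kappa=1/(18\Delta)$. Let $\Gamma$ be the set of points of modulus at most $5/\kappa$ in the lattice $\kappa(\mathbb Z+\sqrt{-1}\,\mathbb Z)$. For every $\tilde q$ in the list for $P'/\Delta$, all $\gamma,\gamma'\in\Gamma$, and all powers of two $\nu,\nu'$ between $2^{-O(B)}$ and $2^{O(B)}$, define

$$w=\tilde q+\nu\gamma,\qquad \alpha=\nu'\gamma',\qquad A(u)=u-\frac{\alpha}{\nu}P(x,w+\nu u),$$

$$q=w+\nu\sum_{j=1}^K\tfrac1j\,[u^{j-1}]A(u)^j. \tag{9}$$

Here $K=O(B)$ is chosen so that $\nu2^{-K}\le\eta$ for all $\nu$. Each $q$ is a polynomial in $x$. The new list consists of all the $\tilde q$ and all the $q$. One induction step multiplies the list size by $O(B^2)$ and the degree by $O(B)$, and keeps the bit sizes polynomial. There are boundedly many steps.

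To prove the approximation property, fix $x$ and $y$, and suppress $x$ in the notation. Let $z_1,\dots,z_{\Delta-1}$ be the roots of $P'$, with $z_1$ nearest to $y$, and put $\rho=|y-z_1|$. All roots of $P$ and $P'$ have modulus $2^{O(B)}$. Choose $\tilde q$ within $\eta/2$ of $z_1$. If $\rho\le\eta/2$, then $\tilde q$ is within $\eta$ of $y$ and we are done.

Otherwise choose $\nu$ with $\kappa\rho/2<\nu\le\kappa\rho$. Since $|y-\tilde q|\le2\rho<4\nu/\kappa$, some $\gamma\in\Gamma$ gives $|w-y|\le\kappa\nu$. The modulus of $P'(y)=\Delta\prod_l(y-z_l)$ lies between $(\eta/2)^{\Delta-1}$ and $2^{O(B)}$. Choose $\nu'$ so that $1/(\nu'P'(y))$ has modulus in $[1,2]$, and choose $\gamma'$ within $\kappa$ of that number. Then $|\alpha P'(y)-1|\le\kappa$.

For $|u|\le1$, the point $\zeta=w+\nu u$ satisfies $|\zeta-y|\le2\nu\le2\kappa\rho$. Hence

$$\alpha P'(\zeta)=\alpha P'(y)\prod_{l=1}^{\Delta-1}\Big(1+\frac{\zeta-y}{y-z_l}\Big)$$

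is a product of $\Delta$ factors, each within $2\kappa$ of $1$. It follows that

$$|A'(u)|=|1-\alpha P'(\zeta)|\le(1+2\kappa)^\Delta-1\le e^{1/9}-1<\tfrac18.$$

The point $u_0=(y-w)/\nu$ is a fixed point of $A$ with $|u_0|\le\kappa$. So $|A|\le\kappa+\frac14\le\frac12$ on the unit disc, and (8) applies. By Cauchy's estimate, its $j$th term has modulus at most $2^{-j}$. Therefore $|q-y|\le\nu2^{-K}\le\eta$. □

A polynomial from this list may be accurate on a thin region and far too small elsewhere. We correct this with a penalty that is negligible where the polynomial is needed and large wherever it could fail to be an upper bound.

**Lemma 4.** *Let $g:\mathbb R^m\to[0,1]$ be simple and $\lambda$-Lipschitz, and let $\lambda,R=2^{O(B)}$. In time $\mathrm{poly}(B)$ we can list polynomials $p_1,\dots,p_M$ of degree $\mathrm{poly}(B)$, with dyadic coefficients, such that*

$$g(x)\le\min_jp_j(x)\le g(x)+O(\eta)\qquad\text{for }\|x\|\le R. \tag{10}$$

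*Proof.* By quantifier elimination, there are boundedly many nonconstant polynomials $a_1,\dots,a_s$ and a set $\Sigma$ of sign vectors such that $z>g(x)$ holds exactly when the sign vector of $(a_l(x,z))_l$ lies in $\Sigma$. Let $\Delta$ be the sum of their degrees.

*A shear.* For $v\in\mathbb R^m$ put $A_l(x,z)=a_l(x+zv,z)$. The coefficient of $z^{\deg a_l}$ in $A_l$ is the top homogeneous part of $a_l$ evaluated at $(v,1)$, and does not depend on $x$. The product of these coefficients is a nonzero polynomial in $v$ of degree at most $\Delta$. It cannot vanish on a whole grid with $\Delta+1$ values per axis. Searching a small dyadic grid, we find $v$ with $O(B)$ bits and $\lambda\|v\|\le\eta$ for which all these coefficients are nonzero. Their moduli are then at least $2^{-O(B)}$. Let $P$ be $\prod_lA_l$, scaled to be monic in $z$.

For each $x$, the function $z\mapsto z-g(x+zv)$ is continuous and strictly increasing. It is nonpositive at $0$ and nonnegative at $1$. Its unique zero $y(x)\in[0,1]$ satisfies $|y(x)-g(x)|\le\eta$, and

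$$z>y(x)\iff\big(\operatorname{sign}A_l(x,z)\big)_l\in\Sigma. \tag{11}$$

The signs cannot be constant near $z=y(x)$, so $y(x)$ is a root of $P(x,\cdot)$.

*The list.* Apply Lemma 3 to $P$. For every listed $q$ and every $j=1,\dots,\Delta+1$, put $w=\operatorname{Re}q+2j\eta$. From the coefficients, compute $\Lambda=2^{\mathrm{poly}(B)}$ with $\Lambda\ge1+|w|$ on the ball for all these $w$. Choose $K=\mathrm{poly}(B)$ with $s\Lambda4^{-K}\le\eta$. For every $w$, and every tuple of numbers $\gamma_l=\pm2^{e_l}$ with $|e_l|=O(B)$ and sign vector in $\Sigma$, list

$$p(x)=w(x)+\eta+\Lambda\sum_{l=1}^s\Big(1-\frac{A_l(x,w(x))}{\gamma_l}\Big)^{2K}. \tag{12}$$

There are $\mathrm{poly}(B)$ such polynomials, each of degree and bit size $\mathrm{poly}(B)$.

*Every $p$ is an upper bound.* Let $\|x\|\le R$. If all the quotients in (12) are positive, then (11) gives $w(x)>y(x)\ge g(x)-\eta$, so $p(x)\ge g(x)$. Otherwise one term of the sum is at least $1$, and $p(x)\ge w(x)+\Lambda\ge1\ge g(x)$.

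*Some $p$ is accurate.* Given $x$ in the ball, choose $q$ with $|q(x)-y(x)|\le\eta$. The $\Delta+1$ corresponding values $w(x)$ lie in $[y(x)+\eta,\ y(x)+(2\Delta+3)\eta]$. The open discs of radius $\eta$ about them are disjoint, so one of the discs contains no root of $P(x,\cdot)$.

For that $w$, factoring $A_l(x,\cdot)$ shows that $|A_l(x,w(x))|\ge2^{-O(B)}$. These values are also at most $2^{O(B)}$, and their sign vector lies in $\Sigma$ by (11). Hence some listed tuple puts every quotient in (12) in $[\frac12,1]$. The penalty is then at most $\eta$, and $p(x)\le g(x)+(2\Delta+6)\eta$.

Finally, round all coefficients to multiples of a common $2^{-\mathrm{poly}(B)}$ so that each $p$ changes by at most $\eta$ on the ball, and add $\eta$ to each $p$. □

*Proof (Theorem 1).* The functions $\ell(r_i)/\epsilon^2$ are simple with values in $[0,1]$, and $\epsilon^2\le2^{2\tau}$. It is therefore enough to treat a sum of simple functions $f_i:D\to[0,1]$.

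Apply Lemma 2, and then apply Lemma 4 to each $g_i$ on a ball containing $X$. Call the resulting polynomials $p_{ij}$, and let $\Phi$ be as in (4). After padding the lists to equal length and clearing the common dyadic denominator, Lemma 1 gives a minimizer $\hat x$ of $\Phi$ on $X$. Lemma 2(b) turns it into a point $\hat\theta\in D$.

Take any $\theta\in D$, and let $x$ be given by Lemma 2(a). Then

$$\sum_if_i(\hat\theta)\le\sum_ig_i(\hat x)+n\eta\le\Phi(\hat x)+n\eta\le\Phi(x)+n\eta\le\sum_if_i(\theta)+O(n\eta). \tag{13}$$

Choosing $\eta$ small enough proves the additive bound.

Suppose now that the infimum is positive. For all large $t$, no $\theta\in D$ satisfies $f_i(\theta)\le1/t$ for every $i$. By Fact 2 this is already true for a known $t=2^{O(B)}$. The infimum is thus at least $1/t$, and additive error $2^{-b}/t$ gives the relative bound. □

> **Algorithm 1** Single-Model Fitting
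>
> 1. Replace $D$ and the losses by $X$ and Lipschitz functions $g_i$ (Lemma 2).
> 2. Replace each $g_i$ by a minimum of polynomials (Lemma 4).
> 3. Sweep the candidate selections. Minimize each running sum over $X$, and keep the best point $\hat x$ (Lemma 1).
> 4. Convert $\hat x$ to a model $\hat\theta$ (Lemma 2(b)).

**Complexity.** Steps 1, 2 and 4 take time $n\,\mathrm{poly}(B)$, and step 3 takes time $n^d\,\mathrm{poly}(B)$.

Lowering the exponent further would have consequences already for $d=2$. Fit a line, using vertical residuals, to integer points with distinct abscissae and coordinates at most $U$ in absolute value. If $\epsilon<1/(6U)$, any three inliers have an integer orientation determinant of modulus less than $1$, so they are collinear. Thus $n-F^*/\epsilon^2$ is the largest number of collinear points. An exponent below $2$ would detect $k$ collinear points in truly subquadratic time for every fixed $k$, which is an open problem [7].

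There is also a reason to ask for $b$ bits in Theorem 1. With $D=\{0,1\}$ and a large threshold, exact minimization under Condition 1 includes the comparison of two arbitrary sums of square roots of integers.

## 4. Multiple Models

For several models, [2] turns to the $0$–$1$ loss because a suitable least-squares solver is lacking, and obtains time $O(n^{kd+1})$. Theorem 1 lets us keep the truncated $L_2$-norm.

**Theorem 2.** *Under Condition 1 and for fixed $k$, Problem 2 can be solved to additive error $2^{-b}$ in time $n^{kd}\,\mathrm{poly}(B)$.*

*Proof.* The set $D^k$ is simple and has dimension at most $kd$. The functions $\min_j\ell(r_i(\theta_j))/\epsilon^2$ are simple with values in $[0,1]$. Apply Theorem 1 with $b+2\tau$ bits. □

## 5. Applications

### 5.1. Geometric Errors

Reprojection errors satisfy Condition 1 if we set $r_i=\epsilon$ whenever the point is not in front of the camera. Since formulas may contain quantifiers, the condition also covers residuals defined by an inner minimization, such as the distance to an ellipse. Theorem 1 gives the following bounds for $b$-bit solutions, up to a factor $\mathrm{poly}(B)$.

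| Problem | Residual | Time |
|---|---|---|
| Triangulation | reprojection error | $n^3$ |
| Circle fitting | Euclidean distance | $n^3$ |
| Ellipse fitting | Euclidean distance | $n^5$ |
| Calibrated relative pose | optimal two-view reprojection error | $n^5$ |
| Calibrated camera pose | reprojection error | $n^6$ |

### 5.2. The Blake–Zisserman Loss

The loss (1) is not semialgebraic, but it can be optimized in the same time as its substitute (2).

**Theorem 3.** *Assume Condition 1, and let $c>0$ be rational with at most $\tau$ bits. Then $\sum_i\ell_{BZ}(r_i(\theta))$ can be minimized over $D$ to additive error $2^{-b}$ in time $n^d\,\mathrm{poly}(B)$.*

*Proof.* The function $\psi(s)=-\log(c+e^{-s})$ is increasing and $1$-Lipschitz. Choose a positive integer $T=O(B)$ with $e^{-T}\le c\eta$, and put $f_i=\min\{r_i^2,T\}/T$. Then

$$0\le\ell_{BZ}(r_i)-\psi(Tf_i)\le\eta.$$

Apply Lemmas 2 and 4 to the $f_i$, and write $m_i=\min_jp_{ij}$. On $X$ we have $0\le Tp_{ij}\le\Lambda$ for a computable $\Lambda=2^{\mathrm{poly}(B)}$. For small $\eta$ we also have $Tm_i\le T+1$.

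Let $k\in\{0,\dots,T+1\}$. On the complex disc $|s-k|\le\frac32$, the number $e^{-s}$ has positive real part. So $\psi$ is holomorphic there, with modulus $O(B)$. Truncating its Taylor series at degree $O(B)$ and rounding the coefficients gives, in polynomial time, a dyadic polynomial $\psi_k$ within $\eta$ of $\psi$ on $[k-1,k+1]$. Put

$$\pi_k(s)=\psi_k(s)+\eta+\Lambda'(s-k)^{2K},$$

where $\Lambda'=2^{\mathrm{poly}(B)}$ bounds $|\psi-\psi_k|$ on $[0,\Lambda]$ and $\Lambda'4^{-K}\le\eta$. Then $\pi_k\ge\psi$ on $[0,\Lambda]$, and $\pi_k\le\psi+3\eta$ when $|s-k|\le\frac12$. Consequently, on $X$,

$$\psi(Tm_i)\le\min_{j,k}\pi_k(Tp_{ij})\le\psi(Tm_i)+3\eta.$$

Apply Lemma 1 to the polynomials $\pi_k(Tp_{ij})$, and then apply Lemma 2(b). The inequalities in Lemmas 2 and 4 hold for each $i$ separately, and $\psi$ is increasing and $1$-Lipschitz. The argument in (13) therefore gives total error $O(nT\eta)$, which is at most $2^{-b}$ for a suitable $\eta$. □

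## 6. Fast Inlier Acceptance

Planar rigid registration and stitching have $d=3$, and with fixed-point data they satisfy Condition 2 after scaling. They are solved in $O(n^4)$ time in [2], where large numbers of inliers are noted as a weakness. We now show that all but $O(L+1)$ measurements can be accepted as inliers before the search, where $L=F^*/\epsilon^2\le n$. The method applies the peeling idea of Agarwal, Har-Peled and Yu [1] to the barycentric spanners of Awerbuch and Kleinberg [3].

**Proposition 1.** *Assume Conditions 1 and 2, and let $t\ge1$ be an integer. In time $(n+t\sqrt n)\,\mathrm{poly}(B)$ we can find a set $J$ of $O(t)$ indices such that, for all $\theta\in D$,*

$$F(\theta)\le t\epsilon^2\ \Longrightarrow\ |r_i(\theta)|\le\epsilon\text{ for all }i\notin J.$$

*Proof.* The polynomials $e_i=r_i^2$ lie in a vector space of bounded dimension $K$. A *spanner* of a family of them is a subfamily of at most $K$ members that expresses every member with coefficients in $[-2,2]$.

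To find one, start with a basis chosen from the family. Whenever a member has a coefficient of modulus greater than $2$, exchange it for the corresponding basis element. Each exchange more than doubles the volume spanned by the basis. That volume lies between $1$ and $2^{O(B)}$, so there are $O(B)$ exchanges.

Split the indices into $O(\sqrt n)$ blocks of size $O(\sqrt n)$, and keep a spanner of each block. A *layer* is a spanner of the union of the block spanners. Remove a layer, recompute the at most $K$ affected block spanners, and repeat. Let $J$ be the union of the first $4Kt$ layers. Each layer costs $\sqrt n\,\mathrm{poly}(B)$.

Since all $e_j$ are nonnegative on $D$, every $i\notin J$ and every layer $Y$ satisfy $e_i\le4K\sum_{j\in Y}e_j$ on $D$. If $e_i(\theta)>\epsilon^2$, each of the $4Kt$ disjoint layers therefore has truncated loss greater than $\epsilon^2/(4K)$. Hence $F(\theta)>t\epsilon^2$. □

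**Theorem 4.** *Under Conditions 1 and 2, an exact minimizer for Problem 1 can be computed deterministically in time $(n+L^d)\,\mathrm{poly}(\tau,\log n)$. The value of $L$ need not be known.*

*Proof.* Let $I$ be the inlier set of a minimizer. The polynomial $\sum_{i\in I}e_i+(n-|I|)\epsilon^2$ is at least $F$ on $D$ and attains the value $F^*$ there. By Fact 2 it has a minimizer on $D$ within a known radius $2^{O(B)}$, and that point also minimizes $F$. Let $X$ be the intersection of $D$ with the closed ball of this radius.

If $d=1$, apply Lemma 1 on $X$ to the pairs $\{e_i,\epsilon^2\}$. If $d\ge2$, try $t=1,2,4,\dots$ in turn. Take $J$ from Proposition 1 and put

$$F_t=\sum_{i\in J}\min\{e_i,\epsilon^2\}+\sum_{i\notin J}e_i.$$

The second sum is a single polynomial, so Lemma 1 minimizes $F_t$ on $X$ in time $t^d\,\mathrm{poly}(B)$.

We have $F_t\ge F$, with equality wherever $F\le t\epsilon^2$. Thus $\min_XF_t\le t\epsilon^2$ holds exactly when $t\ge L$, and in that case every minimizer of $F_t$ on $X$ minimizes $F$. We stop at the first such $t$, which is at most $\max\{1,2L\}$. Since $t\sqrt n\le n+t^2$, the total time is as claimed. □

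For registration and stitching this gives an exact optimum in time $(n+L^3)\,\mathrm{poly}(B)$. This is at most cubic in $n$, and it is linear when $L=O(n^{1/3})$, both up to the factor $\mathrm{poly}(B)$.

## 7. Conclusions

For semialgebraic residuals of bounded description complexity, the truncated $L_2$-norm can be minimized to $b$ bits in time $n^d\,\mathrm{poly}(b,\tau,\log n)$, whether or not a least-squares solver is available. The same construction covers several models and the Blake–Zisserman loss.

The polynomials in Lemma 4 have high degree, so the general algorithm is not practical as it stands. Specific residuals should admit much smaller families of upper bounds. Finding such families for reprojection errors is a natural next step.
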